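# A short proof of the task-splitting decomposition for weighted completion times with unrestricted weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dell'Amico, Martello and Vigo used task splitting to obtain a lower bound for the sum of weighted completion times on one machine, with deadlines and weights of either sign. They showed that, for a feasible instance, the relaxation decomposes into three independent problems and is solvable in $O(n\log n)$ time. We give a short, self-contained proof. When idle time is treated as a task of weight zero, a single inequality shows that one greedy rule is optimal for all signs, and its equality case gives the decomposition. The cost of a split schedule includes the usual correction for breaking tasks. The decomposition describes every optimal solution, except that tasks of weight zero may have further optimal positions.

*Keywords:* Scheduling; Single machine; Deadlines; Task splitting; Mean busy time

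## 1. Introduction

A set $T=\{T_1,\dots,T_n\}$ of tasks is to be processed on one machine, available from time zero. Task $T_j$ has a positive integer processing time $p_j$, a positive integer deadline $d_j$ and an integer weight $w_j$ of arbitrary sign. Problem $P$ asks for a nonpreemptive schedule whose completion times satisfy $C_j\le d_j$ and minimize $\sum w_jC_j$. Idle time is allowed.

The case of positive weights is already strongly NP-hard (Lenstra et al. [6]). Lower bounds based on task splitting were developed for that case by Posner [7], and for release dates by Belouadah et al. [2]. Negative weights arise from earliness penalties, as in Bard et al. [1]. Dell'Amico et al. [3] extended the splitting bound to unrestricted weights through a decomposition (their Theorems 1 and 2 and Corollaries 1 and 2). They establish it by two interchange arguments. They then solve the subproblems with the algorithm of [2], after reversing time, and with the algorithm of [7], adapted to forbidden intervals.

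The proof given here uses neither the interchange arguments nor these two algorithms. Its method comes from the analysis of mean busy times for release dates and nonnegative weights by Goemans et al. [4]; see also Lawler et al. [5, Theorem 4.34]. Lemmas 1 and 2 below are time-reversed forms of the shifted parallel inequalities and the canonical decomposition of [4], where summation by parts is used in the same way. Filling spare capacity with a dummy is also a standard device. Our contribution is the observation that, with a dummy task for idle time, this method does not depend on the signs of the weights, and that the decomposition of [3] is its equality case. No cited result is needed in the proofs.

Section 2 defines the lower bound and the subproblems. Section 3 proves the decomposition, together with the correctness of the algorithm.

We write $\rho_j=w_j/p_j$, and $p(S)$ for the total processing time of a task set $S$. The instance is assumed to be feasible, so that

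$$p(\{T_j: d_j\le t\})\le t\qquad\text{for all } t\ge 0. \tag{1}$$

## 2. Lower bound

In the relaxation $SP$, each task $T_j$ may be cut into finitely many pieces of positive lengths $p_{ji}$. The $i$th piece has weight $\rho_jp_{ji}$ and is processed in $(C_{ji}-p_{ji},C_{ji}]\subseteq(0,d_j]$, and no two pieces overlap. From now on, schedules may be split in this way. As in [3], let

$$z(SP)=\sum_j\rho_j\sum_i p_{ji}C_{ji},\qquad CBRK=\sum_j\rho_j\sum_{i<h}p_{ji}p_{jh}.$$

The *cost* of a schedule is $Z=z(SP)+CBRK$, and *optimal* means of minimum cost. (Remark 2 treats the minimization of $z(SP)$ alone.) An unsplit schedule costs $\sum w_jC_j$, so the minimum cost is a lower bound for $P$. Its ceiling is the bound $L$ of [3].

Given a schedule, let the *moment* $M(S)$ be the integral of $t$ over the time occupied by the task set $S$. A piece of length $q$ ending at $C$ contributes $qC-q^2/2$. Since $\frac12\sum_i p_{ji}^2+\sum_{i<h}p_{ji}p_{jh}=\frac12p_j^2$, we have

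$$Z=\sum_j\rho_jM(\{T_j\})+\tfrac12\sum_jw_jp_j. \tag{2}$$

The last sum does not depend on the schedule.

**Definition 1.** A set of tasks *fills* an interval if that interval is exactly the time it occupies. A schedule of a task set $S$ is *packed* if $S$ can be partitioned into *groups*, each of which fills an interval $(s,e]$ containing all of its deadlines.

Let $T^-=\{T_j:w_j<0\}$ and $T^+=T\setminus T^-$. The *blocks* $B_i$ of [3] are the groups of a packed schedule of $T^-$, and their intervals $BI_i=(s_i,e_i]$ are the *block intervals*. This is the only property of blocks that we use.

To construct the blocks, list $T^-$ by nondecreasing deadlines $d_1^-,d_2^-,\dots$, and put $d_0^-=0$. Repeatedly remove the shortest final run $B=\{T_a^-,\dots,T_b^-\}$ with $p(B)\le d_b^--d_{a-1}^-$, and give it the interval $(d_b^--p(B),d_b^-]$. Such a run exists by (1), and the intervals are disjoint. When $B$ is processed in order in its interval, each $T_j^-$ with $j<b$ meets its deadline, because the run starting at $j+1$ did not qualify.

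Following [3], define

$$\tau=\min\Big\{t\ge0:\ p(T^+)+\sum_{i:\,s_i<t}(e_i-s_i)=t\Big\}, \tag{3}$$

$$T_A=T^+\cup\{T_j\in T^-:d_j<\tau\},\qquad T_B=\{T_j\in T^-:d_j>\tau\}.$$

We will see that $\tau$ exists and that $T_A$ and $T_B$ partition $T$. The subproblems are:

- $P_A$ and $P_B$: problem $SP$ for $T_A$ and for $T_B$, respectively;
- $P_A^-$: problem $SP$ for $T_A\setminus T^+$, with each block confined to its interval;
- $P_A^+$: problem $SP$ for $T^+$, confined to the part of $(0,\tau]$ outside the block intervals.

**Example 1.** The instance used in [3] has

$$\begin{aligned}(p_j)&=(2,4,3,3,3,5,4,3,5,7),\\ (d_j)&=(10,10,12,29,30,32,41,43,45,46),\\ (w_j)&=(-1,4,-4,1,-3,3,-5,-3,-1,1).\end{aligned}$$

The blocks are $\{T_1,T_3\}$, $\{T_5\}$ and $\{T_7,T_8,T_9\}$, with intervals $(7,12]$, $(27,30]$ and $(33,45]$. Here $\tau=24$.

## 3. Decomposition

Let $H=1+\max_jd_j$. We represent idle time by a dummy task $T_0$ with

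$$p_0=H-p(T)>0,\qquad d_0=H,\qquad w_0=\rho_0=0.$$

Every schedule now fills $(0,H]$, and its cost is unchanged. List the $n+1$ tasks by nondecreasing $\rho_j$, with $T_0$ first among those of ratio zero. The list thus reads $T^-$, then $T_0$, then $T^+$. The *greedy schedule* is built from right to left.

**Procedure GREEDY**

> $t:=H$; $q_j:=p_j$ for $j=0,\dots,n$;
>
> **while** $t>0$ **do**
>
> > let $T_h$ be the first task in the list with $q_h>0$ and $d_h\ge t$;
> >
> > $t':=\max(\{t-q_h\}\cup\{d_j:d_j<t\})$;
> >
> > schedule a piece of $T_h$ in $(t',t]$; $q_h:=q_h-(t-t')$; $t:=t'$
>
> **endwhile**

The unscheduled work $\sum q_j$ always equals $t$. By (1) it cannot all have deadlines smaller than $t$, so $T_h$ exists. Each iteration exhausts a task or reaches a new deadline, so there are at most $2n+1$ iterations. With the deadlines sorted and the eligible tasks kept in a heap, the procedure takes $O(n\log n)$ time.

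**Lemma 1.** *A packed schedule of $S$ maximizes $M(S)$ over all schedules of $S$. In any other maximizer, each of its groups fills the same interval.*

**Proof.** Consider a group with interval $(s,e]$. In any schedule it occupies a subset of $(0,e]$ of length $e-s$. Among such subsets, the integral of $t$ is largest for $(s,e]$, and only for it. Sum over the groups. ∎

**Lemma 2.** *The greedy schedule, restricted to any initial segment $S$ of the list, is packed.*

**Proof.** Let $(s,e]$ be a maximal interval occupied by $S$, and let $T_j$ have a piece in it. Suppose $d_j>e$. The next piece, $(e,t]$, belongs to a task outside $S$ and has no deadline in its interior, so $d_j\ge t$. But then the procedure would have preferred $T_j$ to that task. Hence $d_j\in(s,e]$. Only one maximal interval contains $d_j$, so all of $T_j$ lies in $(s,e]$. The maximal intervals therefore define the groups. ∎

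Let $\theta_1<\dots<\theta_m$ be the distinct ratios of $T_0,\dots,T_n$, and let $S_k$ be the set of those tasks with $\rho_j\le\theta_k$.

**Theorem 1.** *The greedy schedule is optimal for $SP$. In every optimal solution, each $M(S_k)$ attains its maximum over all schedules of $S_k$.*

**Proof.** Every schedule has $M(S_m)=H^2/2$, so summation by parts gives

$$\sum_j\rho_jM(\{T_j\})=\theta_m\frac{H^2}{2}-\sum_{k=1}^{m-1}(\theta_{k+1}-\theta_k)\,M(S_k).$$

The coefficients $\theta_{k+1}-\theta_k$ are positive, whatever the signs of the weights. By Lemmas 1 and 2, the greedy schedule maximizes all the $M(S_k)$ at once. Both claims follow from (2). ∎

The two theorems of [3] are now obtained by looking at the sets $S_k$ on either side of $T_0$.

**Theorem 2.**

(a) *In every optimal solution to $SP$, each block $B_i$ fills $BI_i$.*

(b) *In the greedy optimal solution, $T_A$ fills $(0,\tau]$. In every optimal solution, all tasks of $T_A$ with nonzero weight are processed in $(0,\tau]$.*

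**Proof.** (a) If $T^-$ is nonempty, it is one of the $S_k$. Apply Theorem 1 and Lemma 1, with the blocks as groups.

(b) In the greedy schedule, let $u$ be the time at which $T^+$ is completed, with $u=0$ if $T^+=\emptyset$. Task $T_0$ is eligible until it is exhausted and has priority over $T^+$, so there is no idle time in $(0,u]$. By (a), $u$ lies in no block interval. Thus $T^+$ and the blocks with $s_i<u$ fill $(0,u]$, and $u$ satisfies the equation in (3). For $0\le t<u$, the interval $(0,t]$ is covered by the blocks with $s_i<t$ and only part of the work of $T^+$, so $t$ does not satisfy it. Hence $u=\tau$.

Each block has its deadlines in its interval. The blocks before $\tau$ therefore make up $T_A\setminus T^+$, and the others make up $T_B$. So $T_A$ fills $(0,\tau]$.

In any other optimal solution, the blocks occupy the same intervals by (a). The tasks of positive weight form the complement of some $S_k$. By Theorem 1 and Lemmas 1 and 2, they too occupy the same set of times as in the greedy schedule. ∎

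**Corollary 1.** *Theorem 2 holds for $P_A$, with the same $\tau$ and the blocks before $\tau$. Any optimal solutions to $P_A^-$, $P_A^+$ and $P_B$ occupy disjoint times. The union of the first two is optimal for $P_A$, and the union of all three is optimal for $SP$.*

**Proof.** Deleting whole groups leaves a schedule packed, and deleting $T_B$ does not change $\tau$. So Theorem 2 applies to $P_A$, and part (a) applies to $P_B$, with the original block intervals. This gives the first two claims. The cost is a sum over tasks, and the greedy schedule restricts to a feasible solution of each of the three subproblems. The union of their optimal solutions therefore costs no more than the greedy schedule. The same argument applies to $P_A$. ∎

**Example 1 (continued).** With adjacent pieces of a task merged, the greedy schedule is as follows.

| Task | 2 | 6 | 1 | 3 | 6 | 4 | 10 | 0 | 5 | 0 | 9 | 8 | 7 | 8 | 9 | 0 |
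|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| End of piece | 4 | 7 | 9 | 12 | 14 | 17 | 24 | 27 | 30 | 33 | 36 | 37 | 41 | 43 | 45 | 47 |

Its cost is $-427.8$, which gives $L=-427$, as in [3].

Two remarks relate our statements to the wording of [3]. Neither is used above.

**Remark 1.** Theorem 1 of [3] places $T_A$ in $(0,\tau]$ in "the" optimal solution. When zero weights occur, this cannot mean every optimal solution. A single task with $p_1=1$, $d_1=2$ and $w_1=0$ has $\tau=1$, yet it can be processed optimally in $(1,2]$. The distinction made in Theorem 2(b) is therefore necessary.

**Remark 2.** In [3] the objective is written as $z(SP)$, and $CBRK$ is added afterwards. For a fixed splitting this makes no difference, since $CBRK$ is then constant. For a free splitting, the algorithm of [3] does not minimize $z(SP)$ alone: on one task with $p_1=w_1=d_1=2$ it returns $4$, whereas two unit pieces give $z(SP)=3$. This is why we use $Z$.

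The location of the tasks is nevertheless the same if $z(SP)$ alone is minimized over all schedules with integer endpoints. Take a minimizer and a maximal interval $(s,e]$ occupied by $T^-$. If a piece in it had a deadline beyond $e$, exchanging its first unit with the contents of $(e,e+1]$ would lower $z(SP)$. So $T^-$ is packed, and Lemma 1 gives (a). Next, for as long as possible, move the first unit of a piece of $T^+$ to an earlier idle unit. By minimality, only units of weight zero move. At the end no idle time precedes the completion of $T^+$, so $T_A$ fills $(0,\tau]$ as in the proof of (b). Thus (b) holds, with the resulting minimizer in place of the greedy schedule.

## 4. Conclusion

Once idle time is counted as a task, only the order of the ratios $w_j/p_j$ matters in the splitting relaxation. The block intervals of [3] are the time occupied by the tasks that precede the dummy task in this order, and $\tau$ is the time at which the greedy schedule completes the tasks that follow it. The decomposition and the correctness of an $O(n\log n)$ algorithm for the bound thus come from the same inequality.
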